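# A SHORT PROOF OF BANON'S CONSISTENCY THEOREM FOR STATIONARY DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a stationary one-dimensional diffusion with smooth Lipschitz coefficients and a diffusion coefficient bounded away from zero (Banon's assumptions $A_2$–$A_5$). We show that his recursive kernel estimates of the invariant density and of its derivative converge in quadratic mean. His drift estimate therefore converges in probability, when the diffusion coefficient is known or constant.

The proof rests on one variance inequality, obtained from Itô's formula, and two elementary identities. It uses no spectral theory, mixing condition or local time. It does not need Banon's spectral assumption $A_6$, his boundedness assumptions on the density, or his extra bandwidth condition for the derivative.

A separate section, not used in this proof, recovers his results on Rosenblatt's condition $G_2$ under his hypotheses.

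## TABLE OF CONTENTS

0) Introduction
1) Time Averages for Diffusion Processes
2) Estimation of $p(x_0)$ and $p'(x_0)$
3) Estimation of $\sigma^2$
4) Estimation of $m(x_0)$
5) The Condition $G_2$
6) Conclusion

## 0) Introduction

A basic identification problem is to recover the drift $m(\cdot)$ from one long trajectory of

$$dX_t=m(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{0-1}$$

where $W$ is a Brownian motion independent of $X_0$. It was solved in [Banon 1976] under the following assumptions.

$A_1$: $EX_0^2<\infty$.

$A_2$: $m$ and $\sigma$ are Lipschitz on $R$.

$A_3$: $\sigma\ge\sigma_0>0$.

$A_4$: $m'$, $\sigma'$ and $\sigma''$ exist and are Lipschitz.

$A_5$: The function $\pi(x)=\sigma^{-2}(x)\exp\int_0^x 2m/\sigma^2$ is integrable on $R$.

$A_6$: The function

$$\mu=\frac{m^2}{2\sigma^2}+\frac{m'}2-\frac{m\sigma'}{\sigma}+\frac{\sigma'^2}8-\frac{\sigma\sigma''}4$$

has strictly positive limits, finite or not, at $\pm\infty$.

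Put $p=\pi/\int\pi$ and $q=p'/p$. Then $(\sigma^2p)'=2mp$, that is,

$$2m=(\sigma^2)'+\sigma^2q. \tag{0-2}$$

As Banon does, we work with the stationary solution, for which $X_0$ has density $p$.

Let the bandwidth $h$ be a positive function such that

$$h_t\downarrow0,\qquad b_t=\int_0^th_s\,ds<\infty,\qquad b_t\to\infty. \tag{0-3}$$

Let $K_1$ be a bounded probability density and $K_2$ a Lipschitz probability density. For $x_0\in R$, the recursive estimates are

$$p_t(x_0)=\frac1{b_t}\int_0^tK_1\Big(\frac{x_0-X_s}{h_s}\Big)ds,\qquad
p_t'(x_0)=\frac1{b_t}\int_0^t\frac1{h_s}K_2'\Big(\frac{x_0-X_s}{h_s}\Big)ds. \tag{0-4}$$

Banon's main result (his Theorems 2-1, 2-2 and 4-1, with the corollaries) is that these converge in quadratic mean (q.m.) to $p(x_0)$ and $p'(x_0)$, so that (0-2) yields a consistent estimate of $m(x_0)$. He assumes $A_1$–$A_6$ and that $p$ is bounded. For the derivative he also assumes that $p'$ is bounded, that $K_2$ has bounded variation, and that $h_t^2b_t\to\infty$. We prove the same conclusions under $A_2$–$A_5$ and (0-3) alone.

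Banon's proof expands the transition density by singular Sturm–Liouville theory and locates the spectrum through a Schrödinger equation. This gives the mixing condition $G_2$, from which he bounds the variance. Almost sure convergence of recursive estimates was later studied in [Nguyen 1979], again under $G_2$, and in [Banon and Nguyen 1981]. The shortest route to his theorem that we know of replaces the spectral analysis by the Lyapunov criterion for the Poincaré inequality [Bakry, Barthe, Cattiaux and Guillin 2008]. It still passes through a spectral gap, exponential decay of covariances and a separate bias computation.

For non-recursive estimates, which use one bandwidth for the whole record, there is a well-developed alternative based on local time that does not pass through $G_2$ (see [van Zanten 2000], [Kutoyants 2004], [Loukianova and Loukianov 2008], [Aeckerle-Willems and Strauch 2018]). Such a density estimate is a convolution of the kernel with the normalized local time. The estimates (0-4) are not of that form.

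Our proof uses the operator

$$Dv=v'+qv=(pv)'/p.$$

Time averages of functions $Dv$ are small, even when $v$ depends on time. Modulo such functions, a kernel with primitive $j$ equals $-j\,p'/p$, and minus its derivative equals $-j\,p''/p$. After normalization, $j$ tends to the indicator of $(x_0,\infty)$. The two estimates thus become averages of fixed square integrable functions, whose means are $p(x_0)$ and $p'(x_0)$.

The ingredients have known sources:

- $D$ is the Stein operator of $p$ (see [Stein 1986]).
- Lemma 1-1 is classical [Itô and McKean 1965].
- Lemma 1-2 is a form of the variance bound of [Kipnis and Varadhan 1986]. See also [Kipnis and Landim 1999], and [Cattiaux, Chafaï and Guillin 2012] for the asymptotic variance computation.
- Lemma 1-3 imitates Riesz's proof of the mean ergodic theorem.
- Trading a kernel for its primitive is the mechanism of Tanaka's formula. It is used for non-recursive estimates in [Kutoyants 2004] and [Dalalyan 2005].

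What we add is their combination through the identities (2-2), which we have not found in the literature. Every lemma is proved below.

Sections 1 and 2 contain the whole proof of q.m. convergence. Sections 3 and 4 deduce the identification results. Section 5 returns to $G_2$.

## 1) Time Averages for Diffusion Processes

In this section and the next we assume $A_2$–$A_5$. We write $\langle f,g\rangle=\int fg\,p\,dx$ and $\|\cdot\|$ for the scalar product and norm of $L^2(p)$. The letter $C$ denotes a constant that may change from line to line. The transition operators and the generator are

$$H_rf(x)=E_xf(X_r),\qquad Lu=\tfrac12\sigma^2u''+mu'=\frac{(\sigma^2pu')'}{2p}.$$

**Lemma 1-1** (symmetry)

The density $p$ is invariant, and each $H_r$ is a symmetric contraction of $L^2(p)$. #

**Proof**

Fix $\lambda>0$ and bounded continuous functions $f,g$. The problem $\lambda u-Lu=f$, $u(\pm n)=0$, has a $C^2$ solution $u_n$ on $[-n,n]$, because the homogeneous problem has only the zero solution (multiply by $up$ and integrate). By Itô's formula,

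$$u_n(x)=E_x\int_0^{T_n}e^{-\lambda r}f(X_r)\,dr,$$

where $T_n$ is the exit time from $(-n,n)$. Define $w_n$ from $g$ in the same way. Integration by parts gives $\int_{-n}^nu_ng\,p=\int_{-n}^nfw_n\,p$.

Let $n\to\infty$. By dominated convergence, the continuous functions $r\mapsto\langle H_rf,g\rangle$ and $r\mapsto\langle f,H_rg\rangle$ have the same Laplace transform, so they coincide. Taking $g=1$ gives invariance. Jensen's inequality then gives $\|H_rf\|\le\|f\|$, and the symmetry extends to $L^2(p)$ by density. #

Call a family $(v_s)_{s\ge0}$ of locally Lipschitz functions *admissible* if $v_s(x)$ and $Dv_s(x)$ are Borel in $(s,x)$, and $\|v_s\|+\|Dv_s\|$ is bounded on bounded time intervals.

**Lemma 1-2** (variance inequality)

For every admissible family,

$$E\Big(\int_0^tDv_s(X_s)\,ds\Big)^2\le4\int_0^t\|v_s/\sigma\|^2\,ds. \tag{1-1}$$

**Proof**

For $f\in L^2(p)$ put $c_f(r)=\langle f,H_rf\rangle=\|H_{r/2}f\|^2\ge0$.

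First let $v\in C_c^1$ and $f=Dv$. The function $u(x)=\int_0^x2v/\sigma^2$ is bounded and $C^2$, and $Lu=f$. By Itô's formula,

$$\int_0^Tf(X_s)\,ds=u(X_T)-u(X_0)-2\int_0^T(v/\sigma)(X_s)\,dW_s.$$

Take second moments and divide by $T$. The left side gives $2\int_0^T(1-r/T)\,c_f(r)\,dr$, and the right side tends to $4\|v/\sigma\|^2$ as $T\to\infty$. By monotone convergence,

$$\int_0^\infty c_{Dv}(r)\,dr=2\|v/\sigma\|^2. \tag{1-2}$$

Now let $v$ be locally Lipschitz with $v,Dv\in L^2(p)$. Cutting off, by means of $D(\chi v)=\chi Dv+\chi'v$, and then mollifying, we find $v^n\in C_c^1$ with $v^n\to v$ and $Dv^n\to Dv$ in $L^2(p)$. By Fatou's lemma, (1-2) holds for $v$ with $\le$ in place of $=$.

Finally put $f_s=Dv_s$. With $d=|s-r|$, Lemma 1-1 gives

$$E\,f_s(X_s)f_r(X_r)=\langle H_{d/2}f_s,H_{d/2}f_r\rangle\le\tfrac12c_{f_s}(d)+\tfrac12c_{f_r}(d).$$

The integral of the right side over $[0,t]^2$ is at most $2\int_0^t\int_0^\infty c_{f_s}(r)\,dr\,ds$. This proves (1-1). #

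**Lemma 1-3** (weighted averages)

Let $h$ be bounded and satisfy (0-3). Let $f_s=Dv_s+h_sw_s$, where

- $(v_s)$ is admissible and $\|v_s\|^2\le Ch_s$;
- $w_s(x)$ is Borel in $(s,x)$, $\|w_s\|$ is bounded, and $w_s\to w$ in $L^2(p)$ as $s\to\infty$.

Then

$$\frac1{b_t}\int_0^tf_s(X_s)\,ds\xrightarrow[t\to\infty]{q.m.}\bar w=\int w\,p\,dx.$$

**Proof**

If $g\in L^2(p)$ is orthogonal to $D\varphi$ for all $\varphi\in C_c^1$, then $\int g\,(p\varphi)'dx=0$ for all such $\varphi$, so $g$ is constant. Hence the functions $D\varphi$ are dense among the functions of mean zero.

Given $\eta>0$, choose $\varphi\in C_c^1$ with $\|w-\bar w-D\varphi\|<\eta$, and write

$$f_s-h_s\bar w=D(v_s+h_s\varphi)+h_s(w_s-\bar w-D\varphi).$$

Apply (1-1) to the first term and Minkowski's inequality to the second:

$$E^{1/2}\Big(\frac1{b_t}\int_0^tf_s(X_s)\,ds-\bar w\Big)^2\le\frac{C_\varphi}{\sqrt{b_t}}+\frac1{b_t}\int_0^th_s\|w_s-\bar w-D\varphi\|\,ds.$$

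Since $b_t\to\infty$, the right side tends to $\|w-\bar w-D\varphi\|<\eta$. #

## 2) Estimation of $p(x_0)$ and $p'(x_0)$

**Lemma 2-1** (integrability)

We have $q\in L^4(p)$ and $p''/p\in L^2(p)$. The functions $p$ and $p'$ are bounded, and

$$p(x_0)=-\int_{x_0}^\infty p'\,dx,\qquad p'(x_0)=-\int_{x_0}^\infty p''\,dx. \tag{2-1}$$

**Proof**

Differentiating (0-2) gives

$$\sigma^2q'=2m'-2\sigma'^2-2\sigma\sigma''-2\sigma\sigma'q.$$

Since $m',\sigma',\sigma''$ and $1/\sigma$ are bounded, $|q'|\le C(1+|q|)$.

As $p$ is positive and integrable, there are points $\alpha\to-\infty$ and $\beta\to\infty$ with $q(\alpha)\ge0\ge q(\beta)$. For these,

$$\int_\alpha^\beta q^4p=\big[q^3p\big]_\alpha^\beta-3\int_\alpha^\beta q^2q'p\le\int_\alpha^\beta\big(\tfrac12q^4+C\big)p.$$

Thus $q\in L^4(p)$, and so $p''/p=q'+q^2\in L^2(p)$. In particular $p$, $p'$ and $p''$ are Lebesgue integrable. Hence $p$ and $p'$ vanish at infinity, which gives the remaining claims. #

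**Theorem 2-1** (quadratic mean convergence of $p_t(x_0)$ and $p_t'(x_0)$)

Assume $A_2$–$A_5$, and let $X_0$ have density $p$. Let $h$ satisfy (0-3), let $K_1$ be a bounded probability density, and let $K_2$ be a Lipschitz probability density. Then, for every $x_0\in R$,

$$p_t(x_0)\xrightarrow[t\to\infty]{q.m.}p(x_0),\qquad p_t'(x_0)\xrightarrow[t\to\infty]{q.m.}p'(x_0).$$

**Proof**

Replacing $h_s$ by $h_1$ for $s\le1$ changes $b_t$ and the integrals in (0-4) by bounded amounts. So we may assume that $h$ is bounded.

With $K=K_1$ for the first estimate and $K=K_2$ for the second, put

$$k_s(x)=K\Big(\frac{x_0-x}{h_s}\Big),\qquad j_s(x)=\int_{-\infty}^xk_s(z)\,dz=h_s\int_{(x_0-x)/h_s}^\infty K(y)\,dy.$$

The estimates are $b_t^{-1}\int_0^tf_s(X_s)\,ds$, with $f_s=k_s$ and $f_s=-k_s'$ respectively. Since $j_s'=k_s$ and $q'+q^2=p''/p$, we have

$$k_s=Dj_s-\frac{p'}p\,j_s,\qquad\qquad -k_s'=D(qj_s-k_s)-\frac{p''}p\,j_s. \tag{2-2}$$

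Both identities have the form required by Lemma 1-3. Indeed, $0\le j_s\le h_s$, so

$$\|j_s\|\le h_s,\qquad\|qj_s\|\le h_s\|q\|,\qquad\|k_s\|^2\le h_s\,\sup K\,\sup p.$$

The families $(j_s)$ and $(qj_s-k_s)$ are admissible, by (2-2) and Lemma 2-1.

Moreover $j_s/h_s\to1_{(x_0,\infty)}$ boundedly at every $x\ne x_0$. By dominated convergence in $L^2(p)$, the limits $w$ are

$$-\frac{p'}p\,1_{(x_0,\infty)}\qquad\text{and}\qquad-\frac{p''}p\,1_{(x_0,\infty)}.$$

By (2-1), their means are $p(x_0)$ and $p'(x_0)$. #

## 3) Estimation of $\sigma^2$

Suppose that $\sigma$ is constant. Let $[t_i,t_i+\tau_i]$, $i\ge1$, be non-overlapping intervals of $[0,\infty)$ with $0<\tau_i\to0$. Banon's estimate is

$$\sigma_n^2=\frac1n\sum_{i=1}^n\frac{(X_{t_i+\tau_i}-X_{t_i})^2}{\tau_i}.$$

**Theorem 3-1** (quadratic mean convergence of $\sigma_n^2$)

Let $X$ be a stationary solution of (0-1) with constant $\sigma$ and $Em^4(X_0)<\infty$. Then $\sigma_n^2\to\sigma^2$ in q.m. The moment condition holds in the setting of Theorem 2-1, and also under $A_2$ when $EX_0^4<\infty$. #

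**Proof**

Write $\tau_i^{-1/2}(X_{t_i+\tau_i}-X_{t_i})=\sigma\xi_i+r_i$, where the normalized Brownian increments $\xi_i$ are independent standard normal variables. By Jensen's inequality, $Er_i^4\le\tau_i^2Em^4(X_0)\to0$. Hence $(\sigma\xi_i+r_i)^2-\sigma^2\xi_i^2\to0$ in q.m., and so do the arithmetic means of these differences. Also $n^{-1}\sum_{i\le n}\xi_i^2\to1$ in q.m., which proves the convergence.

In the setting of Theorem 2-1, $m=\sigma^2q/2\in L^4(p)$ by Lemma 2-1. Under $A_2$, $m$ grows at most linearly. #

## 4) Estimation of $m(x_0)$

Fix $\varepsilon>0$. Banon's estimate of $q(x_0)$ is

$$q_t(x_0)=\frac{p_t'(x_0)}{p_t(x_0)+\varepsilon/b_t}.$$

**Theorem 4-1** (convergence in probability of the drift estimates)

Under the hypotheses of Theorem 2-1, the following limits hold in probability for every $x_0\in R$.

(a) $q_t(x_0)\to q(x_0)$ as $t\to\infty$.

(b) $m_t(x_0)=\frac12\big((\sigma^2)'(x_0)+\sigma^2(x_0)q_t(x_0)\big)\to m(x_0)$ as $t\to\infty$.

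(c) If $\sigma$ is constant, $m_{t,n}(x_0)=\frac12\sigma_n^2q_t(x_0)\to m(x_0)$ as $t,n\to\infty$. #

**Proof**

Since $p(x_0)>0$ and $\varepsilon/b_t\to0$, Theorem 2-1 gives (a). Then (0-2) gives (b), and (0-2) with Theorem 3-1 gives (c). #

**Remark 4-1**

Statements (a) and (b) hold for any initial law. The transition probabilities of a regular one-dimensional diffusion are absolutely continuous with respect to its speed measure, here a multiple of $p(x)dx$ (see [Itô and McKean 1965], §4.11). Hence the law of $(X_{1+s})_{s\ge0}$ is absolutely continuous with respect to the stationary law, and such a change of law preserves convergence in probability. Apply Theorem 2-1 with bandwidth $h_{1+s}$, and note that the interval $[0,1]$ contributes a bounded amount to the integrals. #

## 5) The Condition $G_2$

Nothing above depends on this section. We include it because Banon's two intermediate results are of independent interest.

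A stationary Markov process with marginal density $p$ satisfies $G_2$ if there are $r>0$ and $\rho<1$ such that $\|H_rf\|\le\rho\|f\|$ for all $f\in L^2(p)$ of mean zero. By the semigroup property, there is then $\gamma>0$ such that, for these $f$,

$$\|H_rf\|\le Ce^{-\gamma r}\|f\|\qquad(r\ge0). \tag{5-1}$$

The first step of the next proof is the argument of [Bakry, Barthe, Cattiaux and Guillin 2008], with Lyapunov function $(\sigma p)^{-1/2}$.

**Lemma 5-1** (Banon's Lemma 2-4)

Under $A_2$–$A_6$, the stationary solution of (0-1) satisfies $G_2$. #

**Proof**

Put $\theta=m/\sigma-\sigma'/2$. Then $(\sigma p)'=2\theta p$ and $2\mu=\theta^2+\sigma\theta'$. For $u\in C^1$ this gives

$$0\le(\sigma u'+\theta u)^2p=\sigma^2u'^2p-2\mu u^2p+(\theta\sigma pu^2)'.$$

Since $p$ is integrable and $1/\sigma$ is not integrable on any half-line, $\sigma p$ has lower limit zero at $\pm\infty$. So there are points $\alpha\to-\infty$ and $\beta\to\infty$ with $\theta(\alpha)\ge0\ge\theta(\beta)$. Integrating between them, we get

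$$2\int_\alpha^\beta\mu u^2p\le\|\sigma u'\|^2.$$

By $A_6$, $\mu$ exceeds a positive constant outside a compact interval. If $u(0)=0$, the Schwarz inequality gives $u^2\le C\|\sigma u'\|^2$ on that interval. Therefore $\|u\|\le C\|\sigma u'\|$ whenever $u(0)=0$.

Now take $v\in C_c^1$, $f=Dv$ and $u=\int_0^x2v/\sigma^2$. Then

$$2\|v/\sigma\|^2=\langle v,u'\rangle=-\langle f,u\rangle\le C\|f\|\,\|v/\sigma\|,$$

so $\|v/\sigma\|\le C\|f\|$. Since $c_f$ is non-increasing, (1-2) gives $r\|H_{r/2}f\|^2\le C\|f\|^2$. By the density shown in the proof of Lemma 1-3, this holds for every $f$ of mean zero. Take $r>C$. #

The next proof is Banon's own argument in compressed form.

**Theorem 5-1** (Banon's Theorems 1-1 and 1-2)

Let $X$ be a measurable stationary Markov process satisfying $G_2$, with a bounded continuous marginal density $p$. Let $h$, $K_1$, $K_2$ be as in Theorem 2-1. Then $p_t(x_0)\to p(x_0)$ in q.m.

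If moreover $p$ has a bounded continuous derivative, $K_2$ has bounded variation and $h_t^2b_t\to\infty$, then $p_t'(x_0)\to p'(x_0)$ in q.m. #

**Proof**

By (5-1), the covariance of $f_s(X_s)$ and $f_r(X_r)$ is at most $Ce^{-\gamma|s-r|}(\|f_s\|^2+\|f_r\|^2)$. Hence

$$\operatorname{Var}\int_0^tf_s(X_s)\,ds\le C\int_0^t\|f_s\|^2ds.$$

With $k_s$ as in section 2, we have $\|k_s\|^2\le Ch_s$. For $K=K_2$ and $s\le t$, we have $\|k_s'\|^2\le C/h_s\le Ch_s/h_t^2$, because $K_2'$ is bounded and integrable. The two variances are therefore $O(1/b_t)$ and $O(1/(h_t^2b_t))$.

The two means are the $h_s$-weighted averages of

$$\int K_1(y)\,p(x_0-h_sy)\,dy\qquad\text{and}\qquad\int K_2(y)\,p'(x_0-h_sy)\,dy,$$

the second after an integration by parts. These tend to $p(x_0)$ and $p'(x_0)$ by dominated convergence. #

**Remark 5-1**

Theorem 2-1 covers processes for which $G_2$ is false. Take $\sigma=1$ and $m(x)=-2x/(1+x^2)$. Then $p$ is proportional to $(1+x^2)^{-2}$, and $A_1$–$A_5$ hold. Under $G_2$, (1-2) and (5-1) would give $\|v\|\le C\|Dv\|$ for all $v\in C_c^1$. But if $\varphi\ne0$ is smooth and supported in $[1,2]$, the functions $v(x)=\varphi(x/n)$ satisfy $\|Dv\|\le C\|v\|/n$. #

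## 6) Conclusion

Table 6-1 lists the results, all for stationary processes, with bandwidth and kernels as in Theorem 2-1. Banon's identification procedure needs neither $A_6$ nor a spectral gap. The boundedness of $p$ and $p'$, which he suggested securing by a seventh assumption, already follows from $A_2$–$A_5$.

The argument is one-dimensional, because it uses the symmetry of $H_r$ and a bounded primitive of the kernel. We have not addressed rates of convergence or almost sure convergence.

**Table 6-1** (results and hypotheses)

| Section | Hypotheses | Conclusion | In [Banon 1976] |
|---|---|---|---|
| 2 | $A_2$–$A_5$ | $p_t\to p$, $p_t'\to p'$ in q.m. | Th. 2-1, 2-2 |
| 3 | $\sigma$ constant, $Em^4(X_0)<\infty$ | $\sigma_n^2\to\sigma^2$ in q.m. | Th. 3-1 |
| 4 | $A_2$–$A_5$; $\sigma$ constant for $m_{t,n}$ | $q_t\to q$, $m_t\to m$, $m_{t,n}\to m$ in probability | Th. 4-1, Cor. 4-1, 4-2 |
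| 5 | $A_2$–$A_6$ | $G_2$ | Lemma 2-4 |
| 5 | Markov, $G_2$, conditions of Theorem 5-1 | $p_t\to p$, $p_t'\to p'$ in q.m. | Th. 1-1, 1-2 |

## References

1. Aeckerle-Willems, C. and Strauch, C. (2018): "Concentration of scalar ergodic diffusions and some statistical implications," arXiv:1807.11331.

2. Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008): "A simple proof of the Poincaré inequality for a large class of probability measures," Electron. Commun. Probab. 13, p. 60-66.

3. Banon, G. (1976): "Non-parametric estimation for diffusion processes," Memorandum ERL-M599, University of California, Berkeley. See also "Nonparametric identification for diffusion processes," SIAM J. Control Optim. 16 (1978), p. 380-395. Theorem numbers refer to the memorandum.

4. Banon, G. and Nguyen, H. T. (1981): "Recursive estimation in diffusion model," SIAM J. Control Optim. 19, p. 676-685.

5. Cattiaux, P., Chafaï, D. and Guillin, A. (2012): "Central limit theorems for additive functionals of ergodic Markov diffusions processes," ALEA 9, p. 337-382.

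6. Dalalyan, A. (2005): "Sharp adaptive estimation of the drift function for ergodic diffusions," Ann. Statist. 33, p. 2507-2528.

7. Itô, K. and McKean, H. P. (1965): "Diffusion processes and their sample paths," Springer.

8. Kipnis, C. and Landim, C. (1999): "Scaling limits of interacting particle systems," Springer.

9. Kipnis, C. and Varadhan, S. R. S. (1986): "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," Comm. Math. Phys. 104, p. 1-19.

10. Kutoyants, Yu. A. (2004): "Statistical inference for ergodic diffusion processes," Springer.

11. Loukianova, D. and Loukianov, O. (2008): "Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions," Ann. Inst. H. Poincaré Probab. Statist. 44, p. 771-786.

12. Nguyen, H. T. (1979): "Density estimation in a continuous-time stationary Markov process," Ann. Statist. 7, p. 341-348.

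13. Stein, C. (1986): "Approximate computation of expectations," IMS Lecture Notes 7.

14. van Zanten, J. H. (2000): "Rates of convergence and asymptotic normality of curve estimators for ergodic diffusion processes," CWI Report PNA-R0011.
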